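\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\Large Mixed entropies of log-concave distributions}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The entropy of a log-concave random vector approximates the logarithm of the least volume of a set that contains the vector with a given probability. We extend this fact to all mixed volumes. To random vectors $X_1,\dots,X_m$ in $\R^n$ with log-concave densities we attach \emph{mixed entropies} $h_\theta$, defined through the largest entropy of $\sum t_iX_i$ over all couplings. If $K_i$ ranges over the convex bodies that contain $X_i$ with probability at least $p\in(0,1)$, then the infimum of $\log V(K_1[k_1],\dots,K_m[k_m])$ is $h_{k/n}+O_p(\sum\sqrt{k_i})$. No product structure is assumed, and the order of the error is optimal. Some of the vectors may be replaced by fixed convex bodies. In particular, the least $k^{\text{th}}$ intrinsic volume is determined up to a factor $e^{O_p(\sqrt k)}$ in every dimension. We also show that mixed entropies satisfy exact analogs of Minkowski's polynomial formula and of the Alexandrov-Fenchel inequality.
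\end{abstract}

\section{Introduction}

An \emph{entropic lifting} of a result in convex geometry replaces sets by random vectors and the logarithm of volume by entropy \cite{MMX}. The best known example is the entropy power inequality, which lifts the Brunn-Minkowski inequality. Much of Brunn-Minkowski theory, however, is built on mixed volumes. Throughout, a convex body is a compact convex set with nonempty interior, and $|K|$ is its volume.

\begin{theorem}[Minkowski; Alexandrov-Fenchel; see \cite{Sch}]\label{thm: classical}
For convex bodies $K_1,\dots,K_m\subset\R^n$ and $t_1,\dots,t_m\ge0$,
\begin{equation}\label{eq: minkowski}
|t_1K_1+\dots+t_mK_m|=\sum_{k_1+\dots+k_m=n}\binom{n}{k_1,\dots,k_m}V(K_1[k_1],\dots,K_m[k_m])\,t_1^{k_1}\cdots t_m^{k_m},
\end{equation}
where $K[k]$ stands for $k$ copies of $K$. The mixed volume $V$ is symmetric, positive, continuous, monotone under inclusion and Minkowski linear in each of its $n$ arguments. Moreover,
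\begin{equation}\label{eq: af}
V(K_1,K_2,K_3,\dots,K_n)^2\ge V(K_1,K_1,K_3,\dots,K_n)\,V(K_2,K_2,K_3,\dots,K_n).
\end{equation}
\end{theorem}

The intrinsic volumes are the special case $V_k(K)=\binom nk\omega_{n-k}^{-1}V(K[k],B[n-k])$, where $B$ is the Euclidean unit ball and $\omega_j$ is the volume of the unit ball of $\R^j$. Three lines of earlier work carry parts of this theory over to log-concave distributions.

\begin{enumerate}
\item \textbf{Mixed integrals.} Milman \& Rotem \cite{MR} and Bobkov et al.\ \cite{BCF} extended mixed volumes and intrinsic volumes, respectively, to quasi-concave functions by integrating over level sets. In these extensions volume is replaced by the integral, and entropy does not appear.

\item \textbf{Entropy and volume.} Bobkov \& Madiman \cite{BM} proved that if $X$ has a log-concave density $f$ on $\R^n$, then $-\log f(X)$ deviates from the entropy $h(X)$ by only $O(\sqrt n)$. Sharp constants were found by Fradelizi et al.\ \cite{FMW}. Hence the least volume of a set of probability $1/2$ is $e^{h(X)+O(\sqrt n)}$. This is an equipartition property that needs no independence.

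\item \textbf{Intrinsic entropies.} Jog \& Anantharam \cite{JA} proposed to lift intrinsic volumes by evaluating them on typical sets. For $N$ independent copies of a real random variable with log-concave density $f$, they considered the sets $\{\prod_j f(x_j)\ge e^{-N(h(X)+\epsilon)}\}$. They proved that the $\lfloor N\theta\rfloor^{\text{th}}$ intrinsic volumes have an exponential growth rate, and that its limit as $\epsilon\to0$ is continuous in $\theta$. For $\ell_p$-balls, the rate was recently computed by Kabluchko et al.\ \cite{KMP}.
\end{enumerate}

The theorem of \cite{JA} is asymptotic, concerns product measures, and gives no formula for the rate. It is also tied to one choice of typical sets, and its authors ask how much this choice matters. We keep their idea of measuring typical sets, but we remove the choice by minimizing over all convex sets of a given probability. We identify the minimum for every mixed volume, in every dimension, and for all log-concave densities.

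A \emph{log-concave random vector} is one with a log-concave density on $\R^n$. Logarithms are natural, and $h(Y):=-\infty$ if $Y$ has no density. We fix a list of \emph{entries} $X_1,\dots,X_m$, each of which is either a log-concave random vector or a convex body in $\R^n$. Let $\cR$ be the set of indices of the random entries. For a body we put $h(X_i):=\log|X_i|$. Let $\Delta$ be the simplex of probability vectors $\theta\in\R^m$, and let $H(\theta):=-\sum\theta_i\log\theta_i$.

\begin{definition}[Mixed entropy]\label{def: mixed}
A \emph{coupling} of the entries is a jointly distributed family $(U_1,\dots,U_m)$ such that $U_i$ has the law of $X_i$ for $i\in\cR$, and $U_i\in X_i$ almost surely for $i\notin\cR$. For $t\in[0,\infty)^m\setminus\{0\}$, let
\[
F(t):=\sup\,h(t_1U_1+\dots+t_mU_m),
\]
where the supremum is over all couplings. For $\theta\in\Delta$, the \emph{mixed entropy} is
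\begin{equation}\label{eq: def h}
h_\theta=h_\theta(X_1,\dots,X_m):=\inf_{s\in(0,\infty)^m}\Big\{F(\theta_1s_1,\dots,\theta_ms_m)-n\sum_i\theta_i\log s_i\Big\}.
\end{equation}
When $m=n$ and $\theta=(1/n,\dots,1/n)$, we write $h_{\rm mix}(X_1,\dots,X_n)$ for $h_\theta$.
\end{definition}

The function $F$ is finite, and $F(ct)=F(t)+n\log c$ for $c>0$. Maximizing the entropy of a sum over couplings goes back to Cover \& Zhang \cite{CZ}. See Aras \& Courtade \cite{AC} for its relation to the Brunn-Minkowski inequality, and Ruzsa \cite{Ruz} for its relation to discrete sumsets. When all entries are bodies, $F(t)=\log|\sum t_iX_i|$, and $e^{h_\theta}$ is the normalized capacity used by Gurvits \cite{Gur1,Gur2} to approximate mixed volumes.

\begin{definition}[Least mixed volume]
Given $p_i\in(0,1)$ for $i\in\cR$, let $\cK(p)$ be the set of families $(K_1,\dots,K_m)$ of convex bodies such that $\Pr(X_i\in K_i)\ge p_i$ for $i\in\cR$ and $K_i=X_i$ for $i\notin\cR$. For nonnegative integers $k_i$ with sum $n$, let
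\[
v_k(p):=\inf_{\cK(p)}V(K_1[k_1],\dots,K_m[k_m]).
\]
We abbreviate $a_i:=\log\frac1{p_i}$ and $b_i:=\log\frac1{1-p_i}$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm: main}
Let each of $X_1,\dots,X_m$ be a log-concave random vector or a convex body in $\R^n$.
\begin{enumerate}
\item[{\rm A.}] {\rm(Equipartition.)} For all positive integers $k_i$ with sum $n$ and all $p_i\in(0,1)$,
\[
-\sum_{i\in\cR}\Big(\sqrt{2k_ia_i}+a_i\Big)\ \le\ \log v_k(p)-h_{k/n}\ \le\ \sum_{i\in\cR}\sqrt{2k_ib_i}+\sum_{i=1}^{m-1}\log\big(e\sqrt{k_i}\big).
\]
\item[{\rm B.}] {\rm(Minkowski's formula.)} For all $t\in(0,\infty)^m$,
\[
F(t)=\max_{\theta\in\Delta}\Big\{nH(\theta)+h_\theta+n\sum_i\theta_i\log t_i\Big\}.
\]
\item[{\rm C.}] {\rm(Alexandrov-Fenchel inequality.)} The function $\theta\mapsto h_\theta$ is finite, continuous and concave on $\Delta$, and equals $h(X_i)$ at the $i^{\text{th}}$ vertex. It is unchanged when two identical entries are merged and their weights are added. In particular, for any $n\ge2$ entries,
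\[
2h_{\rm mix}(X_1,X_2,X_3,\dots,X_n)\ge h_{\rm mix}(X_1,X_1,X_3,\dots,X_n)+h_{\rm mix}(X_2,X_2,X_3,\dots,X_n).
\]
\end{enumerate}
\end{theorem}

Neither constant $2$ in Part A can be lowered (Appendix \ref{app: sharp}). The case $m=1$ is a form of the results of \cite{BM,FMW}. Part B matches \eqref{eq: minkowski} term by term, with the sum replaced by a maximum and the multinomial coefficient by $e^{nH(\theta)}$. It implies that $F(e^{u_1},\dots,e^{u_m})$ is convex in $u$. For independent symmetric log-concave summands, Pandis \cite{Pan} proved a similar convexity for R\'enyi entropies of orders $2,3,\dots,\infty$.

When the last entry is a body, its multiplicity does not enter the error in Part A. For intrinsic volumes the error is therefore free of the dimension.

\begin{corollary}\label{cor: intrinsic}
Let $X$ be a log-concave random vector in $\R^n$. For $1\le k\le n$, put
\[
h^{(k)}(X):=h_{(k/n,\,1-k/n)}(X,B)+\log\Big(\tbinom nk/\omega_{n-k}\Big).
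\]
\begin{enumerate}
\item[(i)] For $p\in(0,1)$, with the infimum taken over convex bodies $K$ such that $\Pr(X\in K)\ge p$,
\[
-\sqrt{2k\log\tfrac1p}-\log\tfrac1p\ \le\ \inf_K\log V_k(K)-h^{(k)}(X)\ \le\ \sqrt{2k\log\tfrac1{1-p}}+\log(e\sqrt k).
\]
\item[(ii)] For $\delta\in(0,\frac12]$ there is a convex body $T$ with $\Pr(X\in T)\ge1-\delta$ such that, for every convex body $K$ with $\Pr(X\in K)\ge\delta$ and every $1\le k\le n$,
\[
V_k(T)\le e^{C_\delta\sqrt{k\log 2k}}\,V_k(K).
\]
Here $C_\delta$ depends only on $\delta$.
\end{enumerate}
\end{corollary}

For independent copies we obtain a limit theorem of the type proved in \cite{JA}, now for mixed volumes and with a single-letter formula. Let $X_i^N$ denote the vector of $N$ independent copies of $X_i$ if $i\in\cR$, and the $N$-fold Cartesian power otherwise.

\begin{corollary}\label{cor: iid}
Fix $p_i\in(0,1)$, and let $v^N_k(p)$ be the least mixed volume for the entries $X_1^N,\dots,X_m^N$ in $\R^{nN}$. If $k/(nN)\to\theta$ as $N\to\infty$, then $\frac1N\log v^N_k(p)\to h_\theta(X_1,\dots,X_m)$.
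\end{corollary}

\begin{example}\label{ex: line}
Let $n=1$, and let all entries be random, with quantile functions $q_i$. Then
\[
F(t)=\int_0^1\log\sum_it_iq_i'(v)\,dv .
\]
Indeed, the right side is the entropy of the comonotone sum $Y^*$, whose quantile function is $\sum t_iq_i$. Log-concavity is equivalent to concavity of $1/q'$ \cite{Bob}, and harmonic sums of positive concave functions are concave. So $Y^*$ has a log-concave density $f$, which we take upper semicontinuous. Every other coupled sum $Y$ lies below $Y^*$ in the convex order, whence $h(Y)\le-\E\log f(Y)\le h(Y^*)$.
\end{example}

\begin{example}\label{ex: exp}
Let $X$ be standard exponential, and take the entries $X$ and $-X$. Example \ref{ex: line} gives $F(t)=\int_0^1\log(\frac{t_1}{1-v}+\frac{t_2}{v})\,dv$. This is symmetric, and convex in $\log t$, so $h_{(1/2,1/2)}=F(\frac12,\frac12)=2-\log2\approx1.31$. The typical sets of \cite{JA} are a simplex $S$ and its reflection, and $V(S[N/2],-S[N/2])=\binom N{N/2}|S|$ for even $N$. As $\epsilon\to0$, the growth rate of this mixed volume tends to $1+\log2\approx1.69$. Thus level sets of the densities can be exponentially far from optimal.
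\end{example}

In view of Example \ref{ex: exp}, the sets in Part A have to be constructed. They will be level sets of convex dual potentials for an exponentially tilted version of the problem defining $F$. We obtain convexity of the potentials by alternating Pr\'ekopa's theorem with H\"older's inequality in a regularized problem. This idea is taken from the proof of Caffarelli's contraction theorem by Fathi et al.\ \cite{FGP}. The central step then shows that tilting or conditioning one log-concave summand can be paid for by a small dilation of that summand alone. Since $V$ is homogeneous of degree $k_i$ in $K_i$, the dilation costs an amount proportional to $k_i$ and not to $n$. For this step we use monotone maps from a common source, as did Alesker et al.\ \cite{ADM} and Barthe \cite{Bar}, together with the convexity of relative entropy along such maps \cite{AGS,Cor}.

Section \ref{sec: typical} carries out this construction and estimates the least volume of a Minkowski sum of convex typical sets. Parts A, B and C of Theorem \ref{thm: main} are proved in Sections \ref{sec: A}, \ref{sec: B} and \ref{sec: C}. Section \ref{sec: conclusion} lists open problems, and the approximation arguments are collected in Appendix \ref{app: proofs}.

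\section{Minkowski sums of convex typical sets}\label{sec: typical}

We write $D(\cdot\|\cdot)$ for relative entropy. If $\nu$ has density proportional to $e^{-|y|}$, then $h(Y)=c_n+\E|Y|-D(Y\|\nu)$ for every integrable $Y$. Scaling and the lower semicontinuity of $D$ give two facts:
\begin{gather}
h(Y)\le n\log\big(C_n\E|Y|\big),\label{eq: moment}\\
\limsup_j h(Y_j)\le h(Y)\quad\text{if $Y_j\to Y$ in law and $(Y_j)$ is uniformly integrable.}\label{eq: usc}
\end{gather}

\subsection{Convex potentials}

A \emph{penalty} is a convex Lipschitz function $\chi:\R^n\to\R$ with $\chi(z)\ge c|z|-C$ for some $c,C>0$. A \emph{potential} is a function that is convex and continuous on a convex body, called its domain, and is $+\infty$ elsewhere. An example is the function $\iota_K$ that vanishes on $K$. We write
\[
(\phi\ic\chi)(y):=\inf_x\{\phi(x)+\chi(y-x)\},\qquad J(\chi):=\log\int_{\R^n}e^{-\chi}.
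\]
If $\phi$ is a potential and $\chi$ is a penalty, then $\phi\ic\chi$ is a penalty.

In this subsection $X_1,\dots,X_m$ are bounded log-concave random vectors, with laws $\mu_i$ and supports $S_i$. For a penalty $\chi$, define
\[
F_\chi(X_1,\dots,X_m):=\sup\big\{h(U_1+\dots+U_m+Z)-\E\chi(Z)\big\},
\]
where the supremum is over all jointly distributed $U_i\sim\mu_i$ and integrable $Z$. Gibbs' inequality states that $h(Y)\le\E\psi(Y)+J(\psi)$. For any potentials $\phi_i$ and any $U_i$ with values in their domains, it gives
\begin{equation}\label{eq: weak}
h\Big(\sum_iU_i+Z\Big)-\E\chi(Z)\le\sum_i\E\phi_i(U_i)+J(\phi_1\ic\cdots\ic\phi_m\ic\chi).
\end{equation}

\begin{lemma}\label{lem: potentials}
Let $\lambda\ge0$. There are potentials $\phi_i$ with domains $S_i$, and random vectors $U_1,\dots,U_m,Z$, with the following properties, where $\psi:=\phi_1\ic\cdots\ic\phi_m\ic\chi$ and $Y:=\sum U_i+Z$:
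\begin{enumerate}
\item[(i)] the law of $U_i$ is proportional to $e^{\lambda\phi_i}\mu_i$;
\item[(ii)] $Y$ has density $e^{-\psi-J(\psi)}$;
\item[(iii)] $\psi(Y)=\sum\phi_i(U_i)+\chi(Z)$ almost surely.
\end{enumerate}
In particular, equality holds in \eqref{eq: weak} for this choice.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant of $\chi$. Put $\mu:=\mu_1\otimes\dots\otimes\mu_m$ and $S:=\prod S_i$, and fix points $x_i^0\in S_i$. Let $\mathcal C$ be the set of tuples $(\phi_i)$ of convex $\Lambda$-Lipschitz functions on the sets $S_i$ with $\phi_i(x_i^0)=0$. It is convex, and compact in the uniform norm. For $\phi\in\mathcal C$ and $\epsilon\in(0,1)$, set
\[
\kappa(x,y):=\sum_i\phi_i(x_i)+\chi\Big(y-\sum_ix_i\Big),\qquad\Psi(y):=-\epsilon\log\int_Se^{-\kappa(x,y)/\epsilon}\mu(dx).
\]
The function $\Psi$ is $\Lambda$-Lipschitz, and $|\Psi-\chi|$ is bounded uniformly in $\phi$ and $\epsilon$. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem \cite{Pre}, so $\Psi$ is convex. Consider the probability measure
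\[
\pi(dx,dy):=e^{-\Psi(y)-J(\Psi)}\,e^{(\Psi(y)-\kappa(x,y))/\epsilon}\,\mu(dx)\,dy .
\]
Its $y$-marginal has density $e^{-\Psi-J(\Psi)}$. Substituting $y=\sum x_j+z$, we see that its $x_i$-marginal is proportional to $e^{-\phi_i/\epsilon}G_i\,\mu_i$, where
\[
G_i(x_i):=\int\exp\Big\{\big(\tfrac1\epsilon-1\big)\Psi\Big(\sum_jx_j+z\Big)-\tfrac1\epsilon\chi(z)-\tfrac1\epsilon\sum_{j\ne i}\phi_j(x_j)\Big\}\,dz\prod_{j\ne i}\mu_j(dx_j).
\]
The integrand is at most a constant times $e^{-\chi(z)}$, and it is log-convex in $x_i$. By H\"older's inequality $\log G_i$ is convex. It is also $(\frac1\epsilon-1)\Lambda$-Lipschitz. Hence
\[
\phi\longmapsto\Big(\frac{\epsilon}{1+\epsilon\lambda}\log\frac{G_i}{G_i(x_i^0)}\Big)_{i\le m}
\]
is a continuous map of $\mathcal C$ into itself. By Schauder's theorem it has a fixed point $\phi^\epsilon$. Denote the associated objects by $\kappa_\epsilon,\Psi_\epsilon,\pi_\epsilon$. The fixed point equation says that the $x_i$-marginal of $\pi_\epsilon$ is proportional to $e^{\lambda\phi_i^\epsilon}\mu_i$.

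Let $\epsilon\to0$ along a sequence for which $\phi^\epsilon$ converges to some $\phi\in\mathcal C$, and define $\kappa$ and $\psi$ from this $\phi$. The functions $\kappa_\epsilon(\cdot,y)$ are uniformly Lipschitz. Also, the balls of any fixed radius centered in $S$ have $\mu$-measure bounded away from zero. Therefore $\Psi_\epsilon-\min_x\kappa_\epsilon(x,\cdot)\to0$ uniformly, and so $\Psi_\epsilon\to\psi$ uniformly on $\R^n$. It follows that the measures $\pi_\epsilon$ are tight.

Let $(U_1,\dots,U_m,Y)$ be distributed according to a weak limit point, and put $Z:=Y-\sum U_i$. Then (i) and (ii) hold. By the definition of $\pi_\epsilon$, we have $\pi_\epsilon\{\kappa_\epsilon-\Psi_\epsilon>\eta\}\le e^{-\eta/\epsilon}$ for every $\eta>0$. So the limit gives no mass to the relatively open set $\{\kappa-\psi>2\eta\}$. This proves (iii).
\end{proof}

The case $\lambda=0$ gives the duality formula
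\begin{equation}\label{eq: duality}
F_\chi(X_1,\dots,X_m)=\min\Big\{\sum_i\E\phi_i(X_i)+J(\phi_1\ic\cdots\ic\phi_m\ic\chi)\Big\},
\end{equation}
where the minimum is over potentials $\phi_i$ with domains $S_i$.

\subsection{Trading a change of measure for a dilation}

We use two standard results. The first is Brenier's theorem \cite{Bre,McC}: if $P$ has a density and $\mu$ is a probability measure with bounded support, then $\nabla u(P)\sim\mu$ for some convex $u:\R^n\to\R$. If $\mu$ has a density, then $\nabla u$ is injective on a set of full probability.

The second is the change of variables formula \cite[Lemma 5.5.3]{AGS}. Let $W$ have density $f_W$, and let $T$ be injective and approximately differentiable on a set of full probability. Then $T(W)$ has a density if and only if $\det\nabla T(W)\ne0$ almost surely, and in that case
\begin{equation}\label{eq: change}
f_{T(W)}(T(W))\,|\det\nabla T(W)|=f_W(W)\quad\text{almost surely}.
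\end{equation}
Hessians of convex functions are understood in the sense of Alexandrov, so they exist almost everywhere. The gradient of a convex function is injective on the set where its Hessian is positive definite.

\begin{lemma}\label{lem: dilation}
Let $\mu$ have a log-concave density and bounded support. Let $\mu'$ be a probability measure with $d\mu'/d\mu$ bounded, and put $D:=D(\mu'\|\mu)$. Let $P$ have a density and take values in an open convex set on which $u,u',w$ are finite convex functions. Suppose that
\[
U=\nabla u(P)\sim\mu,\qquad U'=\nabla u'(P)\sim\mu',\qquad Z=\nabla w(P)\text{ is bounded}.
\]
Then for every $r>0$,
\begin{align}
h(U'+Z)&\le h(e^rU+Z)+\frac{D}{2r},\label{eq: dil up}\\
h(U'+Z)&\ge h(e^{-r}U+Z)-\Big(1+\frac1{2r}\Big)D.\label{eq: dil down}
\end{align}
\end{lemma}

\begin{proof}
Let $A,A',Q$ be the Hessians of $u,u',w$ at $P$. Almost surely $A$ and $A'$ are positive definite. Let $\alpha,\alpha',\gamma\ge0$ with $\alpha+\alpha'>0$. By \eqref{eq: change}, the bounded vector $\alpha U+\alpha'U'+\gamma Z$ has a density, and this density is bounded because those of $U$ and $U'$ are. Its entropy is therefore finite, and
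\begin{equation}\label{eq: entropy det}
h(\alpha U+\alpha'U'+\gamma Z)=h(U)+\E\log\frac{\det(\alpha A+\alpha'A'+\gamma Q)}{\det A}.
\end{equation}
Let $e^{x_1},\dots,e^{x_n}$ be the eigenvalues of $A^{-1}A'$, and put $g(x):=e^x-1-x$. We first show that
\begin{equation}\label{eq: deficit}
\E\sum_jg(x_j)\le D.
\end{equation}
Write the density of $\mu$ as $e^{-\Phi}$. Then $\E\Phi(U)=h(U)$ and $\E\Phi(U')=h(U')+D$. For $s\in(0,1)$, Gibbs' inequality and the convexity of $\Phi$ give
\[
h((1-s)U+sU')\le(1-s)h(U)+sh(U')+sD.
\]
By \eqref{eq: entropy det}, this reads $\E\sum_j[\log(1-s+se^{x_j})-sx_j]\le sD$. Each bracket is nonnegative. Dividing by $s$ and letting $s\to0$, we obtain \eqref{eq: deficit} from Fatou's lemma.

Next, let $A_0,A_1$ be positive definite, and let $e^{y_j}$ be the eigenvalues of $A_0^{-1}A_1$. For every positive semidefinite $Q$,
\begin{equation}\label{eq: matrix}
\log\det(A_1+Q)-\log\det(A_0+Q)\le\sum_j(y_j)_+ .
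\end{equation}
To see this, apply a congruence so that $A_0=I$ and $A_1$ is diagonal, and let $\Gamma:=\operatorname{diag}(e^{(y_j)_+})$. Since $\Gamma\ge A_1$ and $\Gamma\ge I$,
\[
\det(A_1+Q)\le\det(\Gamma+Q)=\det\Gamma\,\det(I+Q^{1/2}\Gamma^{-1}Q^{1/2})\le\det\Gamma\,\det(I+Q).
\]

Finally, for all real $x$,
\begin{equation}\label{eq: scalar}
(x-r)_+\le\frac{g(x)}{2r},\qquad(-x-r)_+\le\Big(1+\frac1{2r}\Big)g(x).
\end{equation}
For the first inequality we may assume $x\ge0$, and then $x-r\le x^2/(4r)\le g(x)/(2r)$. For the second we may assume $x\le0$. With $v:=1-e^x$ we have $-x=v+g(x)$ and $g(x)=-\log(1-v)-v\ge v^2/2$. Hence $v-r\le v^2/(4r)\le g(x)/(2r)$, as required.

Now apply \eqref{eq: matrix} with $(A_0,A_1)=(e^rA,A')$, for which $y_j=x_j-r$, and with $(A_0,A_1)=(A',e^{-r}A)$, for which $y_j=-x_j-r$. Taking expectations and using \eqref{eq: entropy det}, \eqref{eq: scalar} and \eqref{eq: deficit} gives both claims.
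\end{proof}

Call a penalty \emph{regular} if it is smooth and its Hessian is positive definite everywhere. For a regular penalty and one summand, the pair in Lemma \ref{lem: potentials} can be approximated by pairs to which Lemma \ref{lem: dilation} applies.

\begin{lemma}[Proof in Appendix \ref{proof: gradient}]\label{lem: gradient}
Let $m=1$, let $\chi$ be regular, and let $(W,Z):=(U_1,Z)$ be given by Lemma \ref{lem: potentials}. For each $\delta\in(0,1)$ there is a random vector $P_\delta$ with a density, and there are convex functions $u_\delta$ and $w$, finite on an open convex set containing its values, such that $W=\nabla u_\delta(P_\delta)$, the vector $Z_\delta:=\nabla w(P_\delta)$ is bounded, and
\[
\liminf_{\delta\to0}\big\{h(W+Z_\delta)-\E\chi(Z_\delta)\big\}\ge h(W+Z)-\E\chi(Z).
\]
\end{lemma}

We can now exchange one random summand for one convex set.

\begin{theorem}\label{thm: exchange}
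Let $X$ be a bounded log-concave random vector, let $\chi$ be a penalty, and let $r>0$ and $p\in(0,1)$. With the infimum taken over convex bodies $K$ such that $\Pr(X\in K)\ge p$,
\[
F_\chi(e^{-r}X)-\Big(1+\frac1{2r}\Big)\log\frac1p\ \le\ \inf_KJ(\iota_K\ic\chi)\ \le\ F_\chi(e^rX)+\frac1{2r}\log\frac1{1-p}.
\]
\end{theorem}

\begin{proof}
We may assume that $\chi$ is regular; see Appendix \ref{proof: regular}. Let $\mu$ be the law of $X$.

For the upper bound, apply Lemma \ref{lem: potentials} to $X$ with $\lambda=2r$. This gives a potential $\phi$ and a pair $(U',Z)$, where $U'$ has law $\mu'=e^{\lambda(\phi-\ell)}\mu$ and $\ell:=\frac1\lambda\log\E e^{\lambda\phi(X)}$. We have $D:=D(\mu'\|\mu)=\lambda(\E\phi(U')-\ell)$, so equality in \eqref{eq: weak} reads
\[
\ell+J(\phi\ic\chi)=h(U'+Z)-\E\chi(Z)-\frac D{2r}.
\]
Take $P_\delta$ and $Z_\delta$ from Lemma \ref{lem: gradient} with $W=U'$. Let $U_\delta\sim\mu$ be the image of $P_\delta$ under a Brenier map. By \eqref{eq: dil up},
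\[
h(U'+Z_\delta)-\E\chi(Z_\delta)-\frac D{2r}\le h(e^rU_\delta+Z_\delta)-\E\chi(Z_\delta)\le F_\chi(e^rX).
\]
Letting $\delta\to0$, we get $\ell+J(\phi\ic\chi)\le F_\chi(e^rX)$. Put $\ell':=\ell+\frac1\lambda\log\frac1{1-p}$ and $K:=\{\phi\le\ell'\}$. This set is compact and convex. By Markov's inequality $\mu(K)\ge p$, so it is a body. Since $\phi\le\iota_K+\ell'$, we have $J(\iota_K\ic\chi)\le\ell'+J(\phi\ic\chi)$, and the upper bound follows.

For the lower bound, let $\mu(K)\ge p$, and let $\mu'$ be $\mu$ conditioned on $K$. Then $D(\mu'\|\mu)\le\log\frac1p$. Apply Lemma \ref{lem: potentials} to $e^{-r}X$ with $\lambda=0$. This gives a pair $(e^{-r}U,Z)$, with $U\sim\mu$, that attains $F_\chi(e^{-r}X)$. Take $P_\delta$ and $Z_\delta$ from Lemma \ref{lem: gradient} with $W=e^{-r}U$. Let $U'_\delta\sim\mu'$ be the image of $P_\delta$ under a Brenier map. By \eqref{eq: weak} and \eqref{eq: dil down},
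\[
J(\iota_K\ic\chi)\ge h(U_\delta'+Z_\delta)-\E\chi(Z_\delta)\ge h(e^{-r}U+Z_\delta)-\E\chi(Z_\delta)-\Big(1+\frac1{2r}\Big)\log\frac1p .
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Several summands}

We return to arbitrary entries, as in Definition \ref{def: mixed}. For vectors $r$ and $t$ we write $e^rt:=(e^{r_i}t_i)_{i\le m}$.

\begin{theorem}\label{thm: sums}
Let $t\in(0,\infty)^m$. Let $r_i>0$ for $i\in\cR$, and $r_i=0$ otherwise. Then
\[
F(e^{-r}t)-\sum_{i\in\cR}\Big(1+\frac1{2r_i}\Big)a_i\ \le\ \inf_{\cK(p)}\log\Big|\sum_{i=1}^mt_iK_i\Big|\ \le\ F(e^rt)+\sum_{i\in\cR}\frac{b_i}{2r_i}.
\]
\end{theorem}

Let $L:=\sum_{i\notin\cR}t_iX_i$, with $L=\{0\}$ if there are no bodies. By measurable selection, every random vector with values in $L$ has the form $\sum_{i\notin\cR}t_iU_i$ with $U_i\in X_i$. If $\cR$ is empty, then $F(t)=\log|L|$ and the theorem is trivial. We therefore assume that $\cR=\{1,\dots,q\}$ with $q\ge1$. For large $M$, let $X_{i,M}$ be $X_i$ conditioned on $|X_i|\le M$, and set
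\[
\chi_M:=M\dist(\cdot,L),\qquad F_M(t):=F_{\chi_M}(t_1X_{1,M},\dots,t_qX_{q,M}).
\]
The set $L$ is the same for the weights $t$, $e^rt$ and $e^{-r}t$.

\begin{lemma}[Proof in Appendix \ref{proof: truncation}]\label{lem: truncation}
For every $t\in(0,\infty)^m$, we have $F_M(t)\to F(t)$ as $M\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm: sums}]
For a family in $\cK(p)$, write $\iota_i:=\iota_{t_iK_i}$ and $\Sigma:=\sum_{i\le m}t_iK_i$. Then
\begin{equation}\label{eq: dist}
\iota_1\ic\cdots\ic\iota_q\ic\chi_M=M\dist(\cdot,\Sigma).
\end{equation}
The value of $J$ at this function is at least $\log|\Sigma|$, and it tends to $\log|\Sigma|$ as $M\to\infty$. We exchange the summands one at a time, absorbing all the others into the penalty.

For the upper bound, fix $\eta>0$. For large $M$, put $p_{i,M}:=p_i/\Pr(|X_i|\le M)<1$ and $b_{i,M}:=-\log(1-p_{i,M})$. Let $\phi_1,\dots,\phi_q$ attain the minimum in \eqref{eq: duality} for $F_M(e^rt)$. Suppose that $K_1,\dots,K_{i-1}$ have been chosen, and let
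\[
\chi:=\iota_1\ic\cdots\ic\iota_{i-1}\ic\phi_{i+1}\ic\cdots\ic\phi_q\ic\chi_M .
\]
Theorem \ref{thm: exchange} for $t_iX_{i,M}$, followed by \eqref{eq: weak}, provides a convex body $K_i$ with $\Pr(X_{i,M}\in K_i)\ge p_{i,M}$ and
\[
J(\iota_i\ic\chi)\le J(\phi_i\ic\chi)+\E\phi_i(e^{r_i}t_iX_{i,M})+\frac{b_{i,M}}{2r_i}+\eta .
\]
The resulting family lies in $\cK(p)$. Summing over $i$, the terms $J$ telescope, and \eqref{eq: dist} gives
\[
\log|\Sigma|\le F_M(e^rt)+\sum_{i\le q}\frac{b_{i,M}}{2r_i}+q\eta .
\]
Let $\eta\to0$ and $M\to\infty$, and use Lemma \ref{lem: truncation}.

For the lower bound, fix a family in $\cK(p)$. For large $M$ each $K_i$ lies in the ball of radius $M$, so $\Pr(X_{i,M}\in K_i)\ge p_i$. Suppose that potentials $\phi_1,\dots,\phi_{i-1}$ have been chosen, and let
\[
\chi:=\phi_1\ic\cdots\ic\phi_{i-1}\ic\iota_{i+1}\ic\cdots\ic\iota_q\ic\chi_M .
\]
Theorem \ref{thm: exchange}, followed by \eqref{eq: duality} for one summand, provides a potential $\phi_i$ with
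\[
J(\iota_i\ic\chi)\ge J(\phi_i\ic\chi)+\E\phi_i(e^{-r_i}t_iX_{i,M})-\Big(1+\frac1{2r_i}\Big)a_i .
\]
Summing over $i$ and applying \eqref{eq: weak}, we find that
\[
J\big(M\dist(\cdot,\Sigma)\big)\ge F_M(e^{-r}t)-\sum_{i\le q}\Big(1+\frac1{2r_i}\Big)a_i .
\]
Letting $M\to\infty$ finishes the proof.
\end{proof}

\section{Proof of the main theorem: Part A}\label{sec: A}

To pass from volumes of sums to mixed volumes we use a capacity estimate of Gurvits' type \cite{Gur1,Gur2}. We include the short proof of the form we need.

\begin{lemma}\label{lem: capacity}
Let $K_1,\dots,K_m$ be convex bodies, let $k_i$ be positive integers with sum $n$, and let $\theta=k/n$. Put
\[
\operatorname{cap}(K):=\inf_{s\in(0,\infty)^m}\frac{|\sum_i\theta_is_iK_i|}{\prod_is_i^{k_i}} .
\]
Then $\operatorname{cap}(K)\le V(K_1[k_1],\dots,K_m[k_m])\le\operatorname{cap}(K)\prod_{i<m}e\sqrt{k_i}$.
\end{lemma}

\begin{proof}
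Denote the mixed volume by $V$, and let $G(j):=j!\,e^j/j^j$. Keeping one term of \eqref{eq: minkowski} gives $\operatorname{cap}(K)\ge V\,G(n)/\prod_iG(k_i)$. Since $G$ is increasing and $G(j)\le e\sqrt j$, the upper bound follows.

For the lower bound, put $n_i:=\sum_{j>i}k_j$ and
\[
W_i:=V\Big(K_1[k_1],\dots,K_i[k_i],\big(\textstyle\sum_{j>i}t_jK_j\big)[n_i]\Big),\qquad0\le i<m.
\]
We take $t_m=1$, so that $W_{m-1}=V$, and choose $t_{m-1},\dots,t_1$ in turn. Given $t_{i+1},\dots,t_m$, multilinearity gives $W_{i-1}=\sum_j\binom{n_{i-1}}jc_jt_i^j$ with $c_{k_i}=W_i$. The sequence $(c_j)$ is positive, and it is log-concave by \eqref{eq: af}. Hence $c_j\le W_i\beta^{j-k_i}$ for some $\beta>0$ and all $j$, and so $W_{i-1}\le W_i\beta^{-k_i}(1+\beta t_i)^{n_{i-1}}$. The choice $t_i=k_i/(\beta n_i)$ yields
\[
\frac{W_{i-1}}{t_i^{k_i}}\le W_i\,\frac{n_{i-1}^{n_{i-1}}}{k_i^{k_i}\,n_i^{n_i}} .
\]
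Multiplying these inequalities, we get $|\sum t_iK_i|\le V\prod(t_i/\theta_i)^{k_i}$. Now take $s_i=t_i/\theta_i$.
\end{proof}

\begin{proof}[Proof of Part A]
Apply Theorem \ref{thm: sums} with $t_i=\theta_is_i$, subtract $\sum k_i\log s_i$, and take the infimum over $s$. In the middle term the two infima commute. In the outer terms we substitute $s_i'=e^{\mp r_i}s_i$ and use \eqref{eq: def h}. The result is
\[
h_\theta-\sum_{i\in\cR}\Big(k_ir_i+\frac{a_i}{2r_i}+a_i\Big)\le\inf_{\cK(p)}\log\operatorname{cap}(K)\le h_\theta+\sum_{i\in\cR}\Big(k_ir_i+\frac{b_i}{2r_i}\Big).
\]
Choose $r_i=\sqrt{a_i/(2k_i)}$ on the left and $r_i=\sqrt{b_i/(2k_i)}$ on the right, and apply Lemma \ref{lem: capacity}. (That $h_\theta$ is finite is shown in Section \ref{sec: C}, independently of this argument.)
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: intrinsic}]
Statement (i) is Part A for the entries $(X,B)$ when $k<n$, and for the single entry $X$ when $k=n$. For (ii), use (i) to choose convex bodies $T_k$ with $\Pr(X\notin T_k)\le\delta/(2k^2)$ and
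\[
\log V_k(T_k)\le h^{(k)}(X)+\sqrt{2k\log(2k^2/\delta)}+\log(e\sqrt k)+1 .
\]
Then $T:=\bigcap_kT_k$ has probability at least $1-\delta$, and $V_k(T)\le V_k(T_k)$. Compare this with the lower bound in (i) for $p=\delta$.
\end{proof}

\section{Proof of the main theorem: Part B}\label{sec: B}

Parts B and C are exact statements. We derive them from Theorem \ref{thm: sums} by passing to product spaces, where the error terms become negligible.

\begin{lemma}\label{lem: limit}
Let $p\in(0,1)$, and let $\cK^N(p)$ be the set $\cK(p)$ for the entries $X_1^N,\dots,X_m^N$, with all $p_i=p$. For $t\in[0,\infty)^m\setminus\{0\}$,
\[
F(t)=\lim_{N\to\infty}\frac1N\inf_{\cK^N(p)}\log\Big|\sum_it_iK_i\Big| .
\]
\end{lemma}

\begin{proof}
After deleting entries we may assume that all $t_i>0$. The function $F$ of the entries $X_i^N$ equals $NF$. One inequality follows by using product couplings, and the other by the subadditivity of entropy.

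Apply Theorem \ref{thm: sums} in $\R^{nN}$ with $r_i=\rho:=N^{-1/2}$ for $i\in\cR$. By \eqref{eq: minkowski}, the volume of the sum is nondecreasing in each weight. We may therefore first multiply the weights of the body entries by $e^\rho$ for the upper bound, and by $e^{-\rho}$ for the lower bound. The two bounds become $NF(e^{\pm\rho}t)+O(\sqrt N)$, and by homogeneity both equal $NF(t)+O(\sqrt N)$.
\end{proof}

\begin{lemma}\label{lem: F}
The function $F$ has the following properties.
\begin{enumerate}
\item[(i)] On $[0,\infty)^m\setminus\{0\}$ it is concave, continuous, and nondecreasing in each variable.
\item[(ii)] The function $f(u):=F(e^{u_1},\dots,e^{u_m})$ is convex on $\R^m$.
\item[(iii)] If the entries $X_1$ and $X_2$ are identical, then $F(t_1,t_2,t_3,\dots)=F(t_1+t_2,0,t_3,\dots)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For fixed convex bodies, $\log|\sum t_iK_i|$ is nondecreasing in each $t_i$, and it is concave in $t$ by the Brunn-Minkowski inequality. Both properties pass to infima and limits, so Lemma \ref{lem: limit} gives them for $F$.

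Now let $t^j\to t$. For every $c<1$ we eventually have $t^j\ge ct$ coordinatewise, and hence $\liminf F(t^j)\ge F(t)$. The set of laws of couplings is weakly compact, and its marginals are uniformly integrable. Applying \eqref{eq: usc} to nearly optimal couplings for $t^j$ gives $\limsup F(t^j)\le F(t)$.

(ii) Let $t,t'\in(0,\infty)^m$ and $\alpha\in(0,1)$, and put $t_i'':=t_i^\alpha(t_i')^{1-\alpha}$. For any families $(K_i)$ and $(K_i')$ in $\cK^N(3/4)$, the family $K_i'':=K_i\cap K_i'$ lies in $\cK^N(1/2)$. The polynomial \eqref{eq: minkowski} for the bodies $K_i''$ has nonnegative coefficients. H\"older's inequality and the inclusions $K_i''\subseteq K_i$ and $K_i''\subseteq K_i'$ therefore give
\[
\Big|\sum t_i''K_i''\Big|\le\Big|\sum t_iK_i\Big|^{\alpha}\,\Big|\sum t_i'K_i'\Big|^{1-\alpha}.
\]
The limit in Lemma \ref{lem: limit} does not depend on $p$. We conclude that $F(t'')\le\alpha F(t)+(1-\alpha)F(t')$.

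(iii) Restricting to couplings with $U_1=U_2$ gives ``$\ge$''. Restricting to families with $K_1=K_2$ in Lemma \ref{lem: limit} gives ``$\le$''.
\end{proof}

\begin{proof}[Proof of Part B]
For every $\theta\in\Delta$,
\begin{equation}\label{eq: legendre}
\inf_{u\in\R^m}\{f(u)-n\,\theta\cdot u\}=h_\theta+nH(\theta).
\end{equation}
Indeed, substitute $e^{u_i}=\theta_is_i$ where $\theta_i>0$. Where $\theta_i=0$, let $u_i\to-\infty$ and use Lemma \ref{lem: F}(i). By \eqref{eq: legendre}, each term in the maximum of Part B is at most $F(t)$.

The finite convex function $f$ has a subgradient at $u=(\log t_i)_i$. The coordinates of this subgradient are nonnegative because $F$ is monotone, and they add up to $n$ because $F(ct)=F(t)+n\log c$. So it equals $n\theta$ for some $\theta\in\Delta$. For this $\theta$ the infimum in \eqref{eq: legendre} is attained at $u$, and the corresponding term equals $F(t)$.
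\end{proof}

\section{Proof of the main theorem: Part C}\label{sec: C}

With Lemma \ref{lem: F} available, concavity follows as it does for the capacity of a log-concave polynomial \cite{Gur2}.

\begin{proof}[Proof of Part C]
For fixed $s$, the expression in braces in \eqref{eq: def h} is concave and continuous in $\theta$, by Lemma \ref{lem: F}(i). Hence $h_\theta$ is concave and upper semicontinuous, with values in $[-\infty,\infty)$. At the $i^{\text{th}}$ vertex the expression equals $h(X_i)$ for all $s$. Thus $h_\theta\ge\sum\theta_ih(X_i)>-\infty$. A finite concave function on a polytope is lower semicontinuous \cite[Theorem 10.2]{Roc}, so $h_\theta$ is continuous.

Suppose that $X_1$ and $X_2$ are identical and that $\theta_1+\theta_2>0$. Replace both $s_1$ and $s_2$ by $(\theta_1s_1+\theta_2s_2)/(\theta_1+\theta_2)$. By Lemma \ref{lem: F}(iii) the value of $F$ in \eqref{eq: def h} does not change, and by Jensen's inequality $\sum\theta_i\log s_i$ does not decrease. So the infimum may be restricted to $s_1=s_2$, which is the merging property. The case $\theta_1=\theta_2=0$ is trivial.

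Finally, $\frac1n(1,1,1,\dots,1)$ is the midpoint of $\frac1n(2,0,1,\dots,1)$ and $\frac1n(0,2,1,\dots,1)$. Concavity and merging give the stated inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: iid}]
The entries $X_i^N$ have the function $NF$, so their mixed entropies are $Nh_\theta$. Deleting the entries with $k_i=0$ changes neither the mixed volume nor the mixed entropy. Part A then gives $\log v_k^N(p)=Nh_{k/(nN)}+O(\sqrt N)$, and we conclude by the continuity in Part C.
\end{proof}

\begin{remark}
Mixed entropies also inherit the entropy power inequality. Let $\mathbf X$ and $\mathbf X'$ be two lists of $m$ log-concave random vectors, and let $\mathbf X+\mathbf X'$ be the list of independent sums $X_i+X_i'$. Adding independent couplings and applying the classical inequality gives $e^{2F_{\mathbf X+\mathbf X'}/n}\ge e^{2F_{\mathbf X}/n}+e^{2F_{\mathbf X'}/n}$. Evaluate this at $(\theta_is_i)_i$, multiply by $\prod s_i^{-2\theta_i}$, and take the infimum over $s$. This yields
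\[
e^{2h_\theta(\mathbf X+\mathbf X')/n}\ge e^{2h_\theta(\mathbf X)/n}+e^{2h_\theta(\mathbf X')/n}.
\]
\end{remark}

\section{Conclusion}\label{sec: conclusion}

For log-concave distributions, mixed entropies are related to mixed volumes as entropy is related to volume. They give the least mixed volume of convex typical sets with an error of optimal order, and they obey Minkowski's formula and the Alexandrov-Fenchel inequality. We close with three questions.

The first concerns equality. We have not determined the segments on which $h_\theta$ is affine. For two random entries, it is natural to expect strict concavity unless their laws differ by a translation and a positive dilation.

The second concerns the body $T$ of Corollary \ref{cor: intrinsic}(ii). The factor $\sqrt{\log2k}$ there comes from a union bound, and we do not know whether it is needed.

The third concerns the level sets used in \cite{JA}. They are among the sets over which we minimize, so for real $X$ their growth rate is an upper bound for $\limsup_N\frac1Nh^{(\lfloor N\theta\rfloor)}(X^N)$. We make no claim that the two agree, and we have not addressed the conjectures of \cite{JA} about those particular sets. Example \ref{ex: exp} shows that level sets can lose an exponential factor for general mixed volumes. It would be interesting to know how large this loss can be.

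\appendix

\section{Proofs for Section \ref{sec: typical}}\label{app: proofs}

\subsection{Proof of Lemma \ref{lem: gradient}}\label{proof: gradient}

Let $\phi$ be the potential from Lemma \ref{lem: potentials}, let $S$ be its domain, and let $w:=\chi^*$ be the convex conjugate of $\chi$. Since $\chi$ is regular, $\nabla\chi$ is a diffeomorphism from $\R^n$ onto the interior $\Omega$ of $\{w<\infty\}$, with inverse $\nabla w$ \cite[Theorem 26.5]{Roc}. The convex set $\Omega$ is bounded because $\chi$ is Lipschitz. It contains the open ball of radius $c$ about the origin because $\chi\ge c|\cdot|-C$.

The vector $W$ is bounded and has a bounded density, so $h(W)$ is finite. Almost surely, $W$ is an interior point of $S$ at which $\phi$ is twice differentiable. By Lemma \ref{lem: potentials}(iii), it minimizes $x\mapsto\phi(x)+\chi(W+Z-x)$. Hence $\nabla\phi(W)=\nabla\chi(Z)\in\Omega$.

Choose $\tau>0$ such that $\tau|x|\le c/2$ on $S$. For $\delta\in[0,1)$, define
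\[
\phi_\delta(x):=(1-\delta)\phi(x)+\tfrac12\delta\tau|x|^2,\qquad P_\delta:=\nabla\phi_\delta(W),\qquad Z_\delta:=\nabla w(P_\delta).
\]
Thus $Z_0=Z$. For $\delta>0$ the function $\phi_\delta$ is strongly convex. So $P_\delta$ has a density, and $W=\nabla u_\delta(P_\delta)$ with $u_\delta:=\phi_\delta^*$, which is finite on $\R^n$. Moreover, $P_\delta$ lies in $(1-\delta)\overline\Omega+\delta\tau S$, a compact subset of $\Omega$. Hence $Z_\delta$ is bounded.

For $\delta\in[0,1)$ we have $W+Z_\delta=T_\delta(W)$, where $T_\delta(x):=x+\nabla w(\nabla\phi_\delta(x))$. This map is injective where it is defined. Indeed, suppose that $T_\delta(x)=T_\delta(x')$, and let $y,y'$ be the gradients of $\phi_\delta$ at $x,x'$. Then
\[
(x-x')\cdot(y-y')+(\nabla w(y)-\nabla w(y'))\cdot(y-y')=0 .
\]
Both terms are nonnegative and $w$ is strictly convex on $\Omega$. So $y=y'$, and then $x=x'$. By \eqref{eq: change},
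\[
h(W+Z_\delta)=h(W)+\E\log\det\big(I+\nabla^2w(P_\delta)\nabla^2\phi_\delta(W)\big),\qquad0\le\delta<1 .
\]
The determinant is at least $1$ and is almost surely continuous in $\delta$. Fatou's lemma gives $\liminf_{\delta\to0}h(W+Z_\delta)\ge h(W+Z)$.

It remains to show that $\E\chi(Z_\delta)\to\E\chi(Z)$. The convex function $\tilde\chi(z):=\chi(z)-\tau W\cdot z$ satisfies $\nabla\tilde\chi(Z_\delta)=(1-\delta)\nabla\tilde\chi(Z)$. For $\delta>0$, monotonicity of its gradient gives $\nabla\tilde\chi(Z)\cdot(Z-Z_\delta)\ge0$. Hence $\nabla\tilde\chi(Z_\delta)\cdot(Z-Z_\delta)\ge0$, and by convexity $\tilde\chi(Z_\delta)\le\tilde\chi(Z)$. Since $\tilde\chi\ge\frac c2|\cdot|-C$, we obtain $|Z_\delta|\le C'(1+|Z|)$ with $C'$ independent of $\delta$. The vector $Z$ is integrable and $Z_\delta\to Z$ almost surely, so dominated convergence applies. \qed

\subsection{Reduction to regular penalties in Theorem \ref{thm: exchange}}\label{proof: regular}

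Let $\chi$ be a $\Lambda$-Lipschitz penalty. Let $\zeta_j$ be a smooth even probability density supported in the ball of radius $1/j$, and put $\chi_j:=\chi*\zeta_j+\frac1j\sqrt{1+|\cdot|^2}$. This is a regular penalty, and $0\le\chi_j(z)-\chi(z)\le(\Lambda+1+|z|)/j$.

Fix $R>0$, and let $\phi$ be a potential whose domain lies in the ball of radius $R$. After adding a constant we may assume that $\min\phi=0$. Then $|\phi\ic\chi-\chi|\le\Lambda R$ and $0\le(\phi\ic\chi_j-\phi\ic\chi)(y)\le(\Lambda+1+R+|y|)/j$. Therefore
\[
0\le1-e^{J(\phi\ic\chi_j)-J(\phi\ic\chi)}\le\frac{e^{2\Lambda R}}{j}\int(\Lambda+1+R+|y|)\,e^{-\chi(y)-J(\chi)}\,dy .
\]
So $J(\phi\ic\chi_j)-J(\phi\ic\chi)\to0$, uniformly over all such $\phi$. By \eqref{eq: duality}, $F_{\chi_j}(e^{\pm r}X)\to F_\chi(e^{\pm r}X)$. The infimum in Theorem \ref{thm: exchange} may be restricted to bodies inside the support of $X$, so it converges as well. Thus the theorem for the penalties $\chi_j$ implies the theorem for $\chi$. \qed

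\subsection{Proof of Lemma \ref{lem: truncation}}\label{proof: truncation}

Below, $C$ denotes constants that do not depend on $M$. For large $M$, the density of $X_{i,M}$ is at most twice that of $X_i$. So these vectors are uniformly integrable and have uniformly bounded densities. Taking independent summands and a constant $Z\in L$ shows that $F_M(t)\ge-C$.

\emph{Upper limit.} Let $(U_{1,M},\dots,U_{q,M},Z_M)$, with $U_{i,M}\sim X_{i,M}$, attain $F_M(t)$. Put $Y_M:=\sum t_iU_{i,M}+Z_M$ and $d_M:=\E\dist(Z_M,L)$. By \eqref{eq: moment},
\[
-C\le F_M(t)=h(Y_M)-Md_M\le n\log\big(C(1+d_M)\big)-Md_M ,
\]
which forces $d_M\to0$. Hence along any sequence $M\to\infty$ these vectors are uniformly integrable. Every limit point in law has $U_i\sim X_i$ and $Z\in L$. Since $F_M(t)\le h(Y_M)$, \eqref{eq: usc} gives $\limsup F_M(t)\le F(t)$.

\emph{Lower limit.} Let $Y=\sum_{i\le q}t_iU_i+Z$, with $U_i\sim X_i$ and $Z\in L$, have finite entropy. Let $E$ be the event that $|U_i|\le M$ for all $i\le q$, and put $\epsilon:=\Pr(E^c)$. Then $\epsilon\to0$ as $M\to\infty$. If $\epsilon=0$, then $F_M(t)\ge h(Y)$ directly, so we assume that $\epsilon>0$.

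The measure $\Pr(U_i\in\cdot\,,E)$ is dominated by the law of $X_{i,M}$. Their difference is $\epsilon\nu_i$, where $\nu_i$ is a probability measure with density at most $C/\epsilon$. We define a competitor for $F_M(t)$ as a mixture. With probability $1-\epsilon$, use $(U_1,\dots,U_q,Z)$ conditioned on $E$. With probability $\epsilon$, use independent vectors with laws $\nu_i$ together with a fixed point of $L$. The penalty vanishes in both cases. Entropy is concave under mixtures and does not decrease when an independent vector is added, so
\[
F_M(t)\ge(1-\epsilon)\,h(Y\mid E)+\epsilon\log(\epsilon/C).
\]
On the other hand,
\[
h(Y)\le(1-\epsilon)\,h(Y\mid E)+\epsilon\,h(Y\mid E^c)+H(\epsilon,1-\epsilon),
\]
and $h(Y\mid E^c)\le n\log(C/\epsilon)$ by \eqref{eq: moment}. Hence $\liminf F_M(t)\ge h(Y)$. Taking the supremum over $Y$ completes the proof. \qed

\section{Sharpness of Part A}\label{app: sharp}

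Split $\R^n$ into complementary coordinate subspaces $E_i$ of dimensions $k_i$. Let $X_i$ have independent coordinates, which are standard exponential along $E_i$ and uniform on $[0,\epsilon]$ in the other directions. Let $\sigma_j(p)$ be the least volume of a subset of $\R^j$ whose product exponential measure is $p$. It is attained by the simplex $\{x\ge0:\sum x_l\le\gamma\}$, where $\gamma$ is the $p$-quantile of the Gamma$(j)$ law. Let $z_p$ be the standard normal $p$-quantile. The central limit theorem and Stirling's formula give
\[
\log\sigma_j(p)=\log(\gamma^j/j!)=j+z_p\sqrt j+o(\sqrt j).
\]
We claim that
\begin{equation}\label{eq: degenerate}
\lim_{\epsilon\to0}v_k(p)=\binom n{k_1,\dots,k_m}^{-1}\prod_i\sigma_{k_i}(p_i).
\end{equation}
Mixed volumes extend continuously to all nonempty compact convex sets. For such sets $K_i\subset E_i$, formula \eqref{eq: minkowski} shows that the mixed volume is the product of their $k_i$-dimensional volumes divided by the multinomial coefficient. Taking products of the optimal simplices with cubes of side $\epsilon$ proves ``$\le$'' in \eqref{eq: degenerate}.

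For the reverse inequality, take nearly optimal families as $\epsilon\to0$. Intersect each body with the support of $X_i$ and with a fixed large ball, so that it loses probability at most $\eta$. By Blaschke's selection theorem, a subsequence converges to compact convex sets $K_i\subset E_i$ of exponential measure at least $p_i-\eta$. Letting $\eta\to0$ proves ``$\ge$''.

Now fix $m$ and $\delta<1/2$, and compare the choices $p_i\equiv1-\delta$ and $p_i\equiv\delta$. By \eqref{eq: degenerate}, as $\min_ik_i\to\infty$,
\[
\lim_{\epsilon\to0}\log\frac{v_k(1-\delta)}{v_k(\delta)}=\big(2z_{1-\delta}+o(1)\big)\sum_i\sqrt{k_i}.
\]
The two inequalities of Part A together bound the same quantity by $\big(2\sqrt{2\log(1/\delta)}+o(1)\big)\sum_i\sqrt{k_i}$. Since $z_{1-\delta}/\sqrt{2\log(1/\delta)}\to1$ as $\delta\to0$, neither constant $2$ in Part A can be lowered. This remains true if $h_{k/n}$ is replaced by any other quantity that does not depend on $p$.

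\end{document}
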